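\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Fe}{\mathcal{K}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\pto}{\xrightarrow{P}}
\title{$1/f$ noise without linearity: the discrete Fourier transform forces the asymptotics of the sample mean and variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For linear processes with memory parameter $d=1/2$, separate limit theorems are known for the discrete Fourier transform, the sample mean, the sample variance and the empirical distribution. We show that these theorems are tied together for every process with strictly stationary increments, with no linearity, mixing or ergodicity. Without any moment assumption, the empirical distribution is asymptotically Gaussian if and only if the central limit theorem holds, with a slowly varying normalization, along a set of sample sizes of density one. When the variance is logarithmic, this one-dimensional theorem is equivalent to an invariance principle for the sample mean, and it implies the law of large numbers for the sample variance. Under a $1/f$ spectrum, all these properties follow from the Gaussian limit of the discrete Fourier transform at fixed Fourier frequencies. They therefore hold for the half-integral of any stationary sequence that satisfies the finite-dimensional form of Donsker's theorem with convergence of the variance. We apply the results to a test of nonstationarity of Ould Haye and Philippe.
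\end{abstract}
\textbf{Keywords:} $1/f$ noise, nonlinear time series, discrete Fourier transform, temporal central limit theorem, invariance principle, uncertainty principle, nonstationarity testing.

\section{Introduction}
A fractionally integrated series is stationary when its memory parameter $d$ is below $1/2$, and its sample moments then obey the ergodic theorem. When $d>1/2$ they are handled by an invariance principle, which is available for many nonlinear models; see \cite{WS}. Neither tool applies to $1/f$ noise, the case $d=1/2$, where the variance grows like $\log n$.

The results known at this boundary rest on a moving average representation with independent innovations. \cite{DK} find the limit of the empirical distribution of such processes. They also give a theorem under high-level conditions, one of which postulates that the empirical distribution concentrates. \cite{OP} prove two groups of results when the innovations have four moments. First, the discrete Fourier transform (DFT) at finitely many Fourier frequencies is asymptotically Gaussian, with no logarithmic correction. Second, the sample mean and variance satisfy
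\begin{equation}\label{intro}
\frac{\bar X_n}{\sqrt{\kappa\log n}}\dto\N(0,1),\qquad \frac{\hat\sigma_n^2}{\log n}\pto\kappa
\end{equation}
for a constant $\kappa>0$. The two groups are proved separately and are then combined in a test of nonstationarity.

We ask whether these really are separate facts. The DFT at fixed frequencies describes the path at the single time scale $n$. The limits \eqref{intro} are produced by $\log n$ scales together, none of which matters individually. One would therefore expect to need some control of the dependence between scales. We show that stationarity of the increments already provides it.

Theorem~\ref{rigid} states that, under a slowly varying normalization, the central limit theorem for the single variable $X_n$ forces the empirical distribution of $X_1,\ldots,X_n$ to be Gaussian, and gives the exact converse. In the language of \cite{DS}, the spatial and the temporal central limit theorems are equivalent, the former being understood along a set of density one and the latter in probability. Theorem~\ref{equiv} adds that, for logarithmic variance, the same one-dimensional statement is equivalent to a functional limit theorem for the sample mean and implies \eqref{intro}. The normalization $\sqrt n$ behaves differently. A random walk has a non-Gaussian empirical distribution, and the central limit theorem does not imply the invariance principle even under $\beta$-mixing \citep{GV}.

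Theorem~\ref{dft} answers the question above: under a $1/f$ spectrum, the Gaussian limit of the DFT implies all these statements, together with the asymptotic independence of the DFT and the sample mean. The limit theory thus extends from independent innovations to every short-memory input for which Donsker's theorem holds with convergence of the variance, by whatever method it was proved. In this generality the test statistic of \cite{OP} keeps its null limit along a set of sample sizes of density one. The exceptional set cannot be removed, but it disappears after a small change in the statistic.

Several tools come from other areas. The Gaussian is extremal among nonnegative positive definite functions; this is a known consequence of the uncertainty principle of \cite{Hardy}, see Proposition~4.1 of \cite{JMR}. Dyadic martingales were used by \cite{Makarov} to study Bloch functions, and \cite{Ivrii} derives a central limit theorem from their local variances when the increments are bounded. Deducing asymptotic independence from approximate shift invariance is an idea of \cite{Eagleson}. To our knowledge, the implications proved here are new.

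Section~\ref{main} states the limit theorems, and Section~\ref{test} applies them to fractional integration and testing. Section~\ref{examples} gives counterexamples that delimit the results. All proofs are in Section~\ref{proofs}.

\section{Main Results}\label{main}
Let $(Y_t)_{t\in\mathbb Z}$ be any strictly stationary real sequence. Define $(X_t)_{t\in\mathbb Z}$ by $X_0=0$ and $X_t-X_{t-1}=Y_t$, and put
\[
\bar X_n=\frac1n\sum_{k=1}^nX_k,\qquad \hat\sigma_n^2=\frac1n\sum_{k=1}^n(X_k-\bar X_n)^2 .
\]
A limit holds \emph{for almost all $n$} if it holds along a nonrandom set of integers of natural density one. A \emph{normalizing sequence} $(b_n)$ is positive, nondecreasing and unbounded; it is slowly varying if and only if $b_{2n}/b_n\to1$. The random times $K_n,K_n'$ are uniform on $\{1,\ldots,n\}$, independent of each other and of $X$. We write $\Phi$ for the standard normal distribution function and $W$ for a standard Brownian motion.

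The sets of density one come from the following quantitative form of Wiener's lemma.

\begin{lem}\label{wiener}
Let $U$ be a unitary operator on a complex Hilbert space, $A_m=m^{-1}\sum_{k=1}^mU^k$, and $\|f\|,\|g\|\le1$. For $N\ge1$ and $0<\eta<1$, put
\[
\epsilon=\log(e/\eta)\max_{1\le m\le\pi N/\eta}\bigl(\|A_mf\|^2-\|A_{2m}f\|^2\bigr).
\]
Then, with an absolute constant $C$,
\[
\frac1N\sum_{k=1}^N\bigl|\langle U^kf-A_N^*A_Nf,g\rangle\bigr|^2\le C(\eta^2+\sqrt\epsilon).
\]
\end{lem}

The next two results need no moments.

\begin{prop}\label{laws}
Let $(b_n)$ be a slowly varying normalizing sequence and $\mu$ a probability law. Then $X_n/b_n\dto\mu$ for almost all $n$ if and only if $(X_{K_n}-X_{K_n'})/b_n\dto\mu$. In that case the characteristic function of $\mu$ is nonnegative.
\end{prop}

In particular, skewed limits such as the Rosenblatt law cannot occur at the boundary.

\begin{thm}\label{rigid}
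For a normalizing sequence $(b_n)$, the following are equivalent.
\begin{enumerate}
\item[(i)] $(b_n)$ is slowly varying, and $X_n/b_n\dto\N(0,2)$ for almost all $n$.
\item[(ii)] There are random variables $c_n$ such that, as $n\to\infty$ through all integers,
\[
\sup_x\Bigl|\frac1n\sum_{k=1}^n\mathbf 1\{X_k\le c_n+b_nx\}-\Phi(x)\Bigr|\pto0 .
\]
\end{enumerate}
\end{thm}

Now suppose that $\E Y_0^2<\infty$ and that, for some $\kappa>0$,
\begin{equation}\label{V}
v_n:=\E\hat\sigma_n^2\sim\kappa\log n .
\end{equation}
Since $2v_n=\E(X_{K_n}-X_{K_n'})^2$, this holds whenever $\E X_n^2\sim2\kappa\log n$. Define
\[
W_n(t)=\frac{\bar X_{[n^t]}}{\sqrt{\kappa\log n}},\quad 0\le t\le1,\qquad\qquad H_j=\bar X_{2^j}-\bar X_{2^{j+1}},\quad j\ge0 .
\]

\begin{thm}\label{equiv}
Assume \eqref{V}.\\
{\bf Part A.} The following are equivalent.
\begin{enumerate}
\item[(a)] $X_n/\sqrt{\kappa\log n}\dto\N(0,2)$ for almost all $n$.
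\item[(b)] The empirical distribution of $(X_k-\bar X_n)/\sqrt{\kappa\log n}$, $1\le k\le n$, converges weakly to $\N(0,1)$, in probability.
\item[(c)] $W_n\dto W$ in $D[0,1]$.
\end{enumerate}
{\bf Part B.} These properties imply
\begin{equation}\label{LLN}
\hat\sigma_n^2/\log n\to\kappa\quad\text{in }L^1 .
\end{equation}
Conversely, they hold if $(H_j^2)_{j\ge0}$ is uniformly integrable and $\hat\sigma_n^2/\log n\pto\kappa$ along the powers of two.
\end{thm}

\begin{remark}
Under (a) we obtain $\bar X_n^2/\hat\sigma_n^2\dto\chi^2(1)$ and $(n\log n)^{-1}\sum_{k\le n}X_k^2\dto\kappa(1+\chi^2(1))$, which are limits in Theorem~2.2 of \cite{OP}. For bounded continuous $g$, (b) and (c) give
\[
\frac1n\sum_{k=1}^ng\Bigl(\frac{X_k}{\sqrt{\kappa\log n}}\Bigr)\dto\int g(x+W(1))\,\Phi(dx).
\]
This is the limit found for linear processes by \cite{DK}, who also treat unbounded $g$ and kernel functionals. Finally, the proportion of $k\le n$ with $X_k>0$ equals $\Phi(W_n(1))+o_P(1)$, so it is asymptotically uniform on $[0,1]$.
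\end{remark}

We turn to the frequency domain. Let $F$ be the measure on $(-\pi,\pi]$ with $\E Y_0Y_k=\int e^{\ii k\lambda}F(d\lambda)$. We call $X$ a \emph{$1/f$ noise} if
\begin{equation}\label{S}
F([-x,x])\sim\frac\kappa2x^2\qquad\text{as }x\downarrow0 .
\end{equation}
This holds if $Y$ is centered with a spectral density equivalent to $\kappa|\lambda|/2$ at the origin, as in Proposition~2.1 of \cite{OP}. For a function $\phi$ on $(0,1]$, let $X_n(\phi)=n^{-1}\sum_{k=1}^n\phi(k/n)X_k$. The DFT vector $Z_n(s)\in\mathbb R^{2s}$ has the coordinates $X_n(\phi)$, where $\phi$ runs through $\cos(2\pi jx)$ and $\sin(2\pi jx)$, $1\le j\le s$. Let $\Sigma_s$ be the Gram matrix of these $2s$ functions for the form
\[
\mathcal E(\phi,\psi)=-\int_{[0,1]^2}\phi(x)\psi(y)\log|x-y|\,dx\,dy .
\]
We also need the statistic
\[
D_n=\frac1m\Bigl(\sum_{k=1}^mX_k-\sum_{k=n-m+1}^nX_k\Bigr),\qquad m=[\sqrt n].
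\]

\begin{thm}\label{dft}
Assume \eqref{S}. Then \eqref{V} holds, and so do the following statements.
\begin{enumerate}
\item If $(\|Z_n(s)\|^2)_n$ is uniformly integrable for every $s$, then (a), (b), (c) and \eqref{LLN} are all equivalent.
\item If
\begin{equation}\label{G}
Z_n(s)\dto\N(0,\kappa\Sigma_s)\qquad\text{for every }s,
\end{equation}
then (a), (b), (c) and \eqref{LLN} hold.
\item If (a) holds and $Z_n(s)\dto Z$ for some $s$ and some $Z$, then, with $W$ independent of $Z$,
\[
(Z_n(s),W_n)\dto(Z,W),
\]
and for almost all $n$,
\[
\Bigl(Z_n(s),\frac{D_n}{\sqrt{\kappa\log n}}\Bigr)\dto(Z,W(1)).
\]
\end{enumerate}
\end{thm}

Condition \eqref{G} is the conclusion of Theorem~2.1 of \cite{OP} at $d=1/2$.

\section{Testing Procedure for nonlinear $1/f$ noise}\label{test}
Condition \eqref{G} concerns one scale at a time, which makes it easy to verify. Let $L$ be the lag operator.

\begin{prop}\label{frac}
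Let $(u_t)_{t\in\mathbb Z}$ be centered and strictly stationary, with $\E(u_1+\cdots+u_n)^2\sim\sigma^2n$ for some $\sigma>0$. Suppose that the finite-dimensional distributions of $n^{-1/2}\sum_{k\le nt}u_k$ converge to those of $\sigma W(t)$. If
\[
X_t-X_{t-1}=(1-L)^{1/2}u_t ,
\]
then \eqref{S} and \eqref{G} hold with $\kappa=\sigma^2/\pi$. Hence so do (a), (b), (c), \eqref{LLN} and the joint limits in Theorem~\ref{dft}.
\end{prop}

For example, $(u_t)$ may be any stationary ergodic martingale difference sequence with finite positive variance. This includes GARCH sequences whose fourth moment is infinite.

The statistic in Proposition~3.1 of \cite{OP}, and the modification that we propose, are
\[
\tilde Q_n(s)=\frac{D_n^2+\|Z_n(s)\|^2\log n}{\hat\sigma_n^2},\qquad
Q_n^*(s)=\frac{2(\bar X_{[\sqrt n]}-\bar X_n)^2+\|Z_n(s)\|^2\log n}{\hat\sigma_n^2}.
\]
For $n>s$, both are unchanged when a constant is added to the series. Let $\psi_1,\ldots,\psi_{2s}$ be the eigenvalues of $\Sigma_s$, let $Q_0,\ldots,Q_{2s}$ be independent $\chi^2(1)$ variables, and put $Q(s)=Q_0+\sum_{i=1}^{2s}\psi_iQ_i$.

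\begin{prop}\label{level}
\begin{enumerate}
\item Under \eqref{S} and \eqref{G}, $Q_n^*(s)\dto Q(s)$, and $\tilde Q_n(s)\dto Q(s)$ for almost all $n$.
\item Suppose that the observed series is stationary and ergodic with finite positive variance, and that the spectral measure $F_X$ of the centered series satisfies $F_X([-x,x])=o(1/\log(1/x))$ as $x\downarrow0$. Then $Q_n^*(s)\pto0$.
\end{enumerate}
\end{prop}

\paragraph{Using the test.}
Reject nonstationarity when $Q_n^*(s)$ is below the $\alpha$-quantile of $Q(s)$. The critical values are those of \cite{OP}. The rejection probability tends to $\alpha$ for every process in Proposition~\ref{frac}, and to one under the alternatives in Proposition~\ref{level}. For linear processes with $d>1/2$, and for deterministic trends, those authors prove divergence from the periodogram term alone, so their conclusion also holds for $Q_n^*(s)$.

\section{Counterexamples}\label{examples}
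Condition \eqref{S} is not sufficient by itself. A Gaussian $1/f$ noise multiplied by an independent, bounded, nonconstant positive variable satisfies \eqref{S} and the uniform integrability in Theorem~\ref{dft}, but not \eqref{LLN}. The next two examples are less immediate.

\subsection{Exceptional sample sizes}
For $p\ge1$, let $n_p=2^{2^p}$ and $\ell_p=n_p-\sqrt{n_p}$, and put
\[
q(\lambda)=\sum_{p\ge1}\cos(\ell_p\lambda)\,\mathbf 1\{n_p^{-4/5}\le|\lambda|\le n_p^{-3/5}\}.
\]
The bands are disjoint, so $|q|\le1$. Let $\varepsilon$ be a fair random sign. Given $\varepsilon$, let $(u_t)$ be a centered stationary Gaussian sequence with spectral density $(1+\varepsilon q)/(2\pi)$. Unconditionally, $(u_t)$ is a nonergodic sequence of uncorrelated variables with unit variance.

\begin{prop}\label{except}
This sequence satisfies the assumptions of Proposition~\ref{frac} with $\sigma=1$. For the resulting $1/f$ noise, with $\varepsilon$ independent of the $Q_i$,
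\[
\tilde Q_{n_p}(s)\dto(1-\varepsilon/5)Q_0+\sum_{i=1}^{2s}\psi_iQ_i .
\]
This limit has a larger variance than $Q(s)$.
\end{prop}

\subsection{A stable sample variance without a Gaussian limit}
Take independent variables $\omega_j$ and $\zeta_{j,l}$, for $j\ge1$ and $l\in\mathbb Z$. Let $\omega_j$ be uniform on $\{0,\ldots,2^j-1\}$. Let $\zeta_{j,l}$ take each of the values $\pm\sqrt j$ with probability $1/(2j)$, and be zero otherwise. Put
\[
V_t^{(j)}=\zeta_{j,[(t+\omega_j)/2^j]},\qquad X_t=\sum_{j\ge1}\bigl(V_t^{(j)}-V_0^{(j)}\bigr).
\]

\begin{prop}\label{spikes}
This process satisfies \eqref{V} and \eqref{LLN} with $\kappa=1/\log2$, but $X_n/\sqrt{\kappa\log n}$ converges to a non-Gaussian law.
\end{prop}

Thus uniform integrability cannot be dropped from Part B of Theorem~\ref{equiv}.

\section{Proofs}\label{proofs}
We realize $Y$ on its canonical space with shift $T$, so that $X_k\circ T^l=X_{k+l}-X_l$. The mean of $X$ over an interval of integers $I$ is $\bar X_I$. The letter $C$ denotes constants that may change from line to line. We use the kernel and the octaves
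\[
\Fe_m(\lambda)=\frac{\sin^2(m\lambda/2)}{m^2\sin^2(\lambda/2)},\qquad O_j=\{\pi2^{-j-1}<|\lambda|\le\pi2^{-j}\},\quad j\ge0 .
\]
For $|\lambda|\le\pi$ we have $\Fe_m(\lambda)\le\min(1,\pi^2/(m\lambda)^2)$.

\subsection{Proof of Lemma \ref{wiener}}
\begin{proof}
Let $\rho$ be the spectral measure of $f$, so that $\|A_mf\|^2=\int\Fe_m\,d\rho$. The function $\Fe_m-\Fe_{2m}=\Fe_m\sin^2(m\lambda/2)$ is nonnegative, and for $m=2^j$ it is at least $2/\pi^2$ on $O_j$. Hence every octave that meets $\{|\lambda|>\eta/N\}$ has $\rho$-mass at most $C\epsilon/\log(e/\eta)$.

Write $f=f_0+f_1$, where $f_0$ is the spectral projection of $f$ on $\{|\lambda|\le\eta/N\}$, and let $\rho_1$ be the spectral measure of $f_1$. The part of an arc of length $1/N$ that lies in $\{|\lambda|>\eta/N\}$ meets at most $C\log(e/\eta)$ octaves. Every such arc therefore has $\rho_1$-mass at most $C\epsilon$. Bounding the operator norm of a Gram matrix by its Hilbert--Schmidt norm, we get
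\begin{align*}
\sum_{|k|\le N}|\langle U^kf_1,g\rangle|^2
&\le\Bigl(\sum_{|k|,|l|\le N}|\langle U^kf_1,U^lf_1\rangle|^2\Bigr)^{1/2}\\
&=(2N+1)\Bigl(\iint\Fe_{2N+1}(\lambda-\lambda')\,\rho_1(d\lambda)\rho_1(d\lambda')\Bigr)^{1/2}\le CN\sqrt\epsilon .
\end{align*}
The operator $A_N^*A_N$ is a convex combination of the $U^l$, $|l|<N$, with weights at most $1/N$. Thus $|\langle A_N^*A_Nf_1,g\rangle|^2\le C\sqrt\epsilon$ as well. For the same reason, $\|U^kf_0-A_N^*A_Nf_0\|\le2\eta$ for $1\le k\le N$. The lemma follows from these three bounds.
\end{proof}

\subsection{Proof of Proposition \ref{laws}}
\begin{proof}
We use the following fact. If $\varphi_n$ and $\varphi$ are characteristic functions on $\mathbb R^k$ and
\begin{equation}\label{cesaro}
\frac1N\sum_{n=1}^N|\varphi_n(\theta)-\varphi(\theta)|\to0\qquad\text{for every }\theta,
\end{equation}
then the corresponding laws converge for almost all $n$. Indeed, the numbers $\int|\varphi_n-\varphi|e^{-|\theta|^2}d\theta$ tend to zero in Ces\`aro mean, hence along a set of density one. Every subsequence of that set has a further subsequence on which $\varphi_n\to\varphi$ almost everywhere, and this implies weak convergence.

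Suppose that the law $\mu_m$ of $(X_{K_m}-X_{K_m'})/b_m$ converges to $\mu$. Its characteristic function is $\hat\mu_m(\theta)=\E|m^{-1}\sum_{k\le m}e^{\ii\theta X_k/b_m}|^2$, so $\hat\mu\ge0$. Fix $\theta$, put $\tau=\theta/b_N$, and define a unitary operator on $L^2(P)$ by
\begin{equation}\label{U}
Uf=e^{\ii\tau Y_1}\,f\circ T .
\end{equation}
Then $U^k1=e^{\ii\tau X_k}$ for $k\in\mathbb Z$, and $\|A_m1\|^2=\hat\mu_m(\tau b_m)$.

Fix $c>0$. For large $N$ we have $|\tau b_{2m}|\le2|\theta|$ for all $m\le cN$. Since $\hat\mu_m\to\hat\mu$ locally uniformly and $b_{2m}/b_m\to1$, the difference $\|A_m1\|^2-\|A_{2m}1\|^2$ is uniformly small for $m_0\le m\le cN$ when $m_0$ is large. For each $m<m_0$ it tends to zero, because $\tau\to0$. Applying Lemma~\ref{wiener}, and letting $N\to\infty$ and then $\eta\to0$, we obtain
\begin{equation}\label{weakmix}
\sup_{\|g\|\le1}\frac1N\sum_{k=1}^N\bigl|\langle U^k1-A_N^*A_N1,g\rangle\bigr|\to0 .
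\end{equation}
The choice $g=1$ gives $N^{-1}\sum_{k\le N}|\E e^{\ii\theta X_k/b_N}-\hat\mu(\theta)|\to0$. In particular $X_{K_N}/b_N$ is tight. Since $b_{K_N}/b_N\pto1$, we may replace $b_N$ by $b_k$ in the last sum. This is \eqref{cesaro}, so $X_n/b_n\dto\mu$ for almost all $n$.

Conversely, suppose that $X_n/b_n\dto\mu$ for almost all $n$. The variable $|K_n-K_n'|$ takes each value with probability at most $2/n$. By stationarity and slow variation, $\mu_n$ converges to the average of $\mu$ and its reflection. By the first part, this average is also the limit of $X_n/b_n$ for almost all $n$, so it equals $\mu$.
\end{proof}

\subsection{Proof of Theorem \ref{rigid}}
\begin{proof}
We use two classical theorems. By \cite{Hardy}, if $|r(x)|\le Ce^{-x^2/4}$ and $|\int e^{\ii\theta x}r(x)dx|\le Ce^{-\theta^2}$, then $r$ is almost everywhere a constant multiple of $e^{-x^2/4}$. By \cite{Cramer}, if the convolution of two probability laws is normal, then both are normal.

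{\bf (i) implies (ii).} Let $c_n$ be a median of $X_1,\ldots,X_n$, and let $P_n$ be the empirical distribution of $(X_k-c_n)/b_n$. Let $\tilde P_n$ be the convolution of $P_n$ with its reflection. The mean measure $\E\tilde P_n$ is the law of $(X_{K_n}-X_{K_n'})/b_n$, which tends to $\N(0,2)$ by Proposition~\ref{laws}. The random probability measures $\tilde P_n$ are therefore tight. Let $R$ be a limit in distribution along a subsequence. Then $\E R=\N(0,2)$, and almost surely $\hat R\ge0$.

For an event $A$ in the probability space of $R$, consider the measure $R_A=\E[\mathbf 1_AR]$. It is dominated by $\N(0,2)$, so it has a density bounded by $e^{-x^2/4}$. Moreover,
\[
0\le\hat R_A(\theta)\le\E\hat R(\theta)=e^{-\theta^2}.
\]
Hardy's theorem gives $R_A=P(A)\,\N(0,2)$. As $A$ is arbitrary, $R=\N(0,2)$ almost surely. Hence $\tilde P_n\to\N(0,2)$ in probability.

From any subsequence, extract one along which this convergence is almost sure. The symmetrization inequality $P_n(|x|>a)\le2\tilde P_n(|x|>a)$ shows that $(P_n)$ is almost surely tight along it. By Cram\'er's theorem, each limit point is normal with variance one, and it has median zero. Thus $P_n\to\N(0,1)$ in probability, which is (ii).

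{\bf (ii) implies (i).} By stationarity, (ii) also applies to $X_{n+1},\ldots,X_{2n}$. The empirical distribution of $2n$ observations is the average of those of its two halves. Choose, for each large $n$, an outcome at which all three are close to their normal approximations. This gives numbers $\alpha_n,\alpha_n'$ such that
\[
\tfrac12\N(\alpha_n,r_n^2)+\tfrac12\N(\alpha_n',r_n^2)\to\N(0,1),\qquad r_n=b_n/b_{2n}\le1 .
\]
The sequences $\alpha_n,\alpha_n'$ are bounded, and every limit point $(\alpha,\alpha',r)$ satisfies
\[
e^{-r^2\theta^2/2}\,|\cos((\alpha-\alpha')\theta/2)|=e^{-\theta^2/2}\qquad\text{for all }\theta .
\]
The right side has no zeros, so $\alpha=\alpha'$ and $r=1$. Hence $(b_n)$ is slowly varying. Finally, (ii) implies $(X_{K_n}-X_{K_n'})/b_n\dto\N(0,2)$, and Proposition~\ref{laws} gives (i).
\end{proof}

\subsection{Proof of Theorem \ref{equiv}}
\begin{proof}
Rescale so that $\kappa\log2=1$, and take $b_n^2=\log_2n$ for $n\ge2$. Then $v_{2^J}\sim J$.

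{\bf Step 1: a martingale indexed by scale.} Let $K=K_{2^J}$. For $0\le j\le J$, let $B_j$ be the block $(l2^j,(l+1)2^j]$ that contains $K$, and put
\[
M_j=\bar X_{B_j},\qquad \G_j=\sigma(X,B_j),\qquad \xi_j=M_j-M_{j+1}\quad(j<J).
\]
The $\sigma$-fields $\G_j$ decrease to $\G_J=\sigma(X)$, and $M_j=\E[X_K\mid\G_j]$. Thus $(M_j)$ is a martingale as $j$ runs from $J$ down to $0$, and $M_0=X_K$. Given $\G_{j+1}$, the value of $|\xi_j|$ is known and its sign is fair. By stationarity, $|\xi_j|$ has the law of $|H_j|$. Given $\G_j$, the law of $M_0-M_j$ is the centered empirical distribution of $X$ on $B_j$. In particular,
\begin{equation}\label{condvar}
\E\Bigl[\sum_{i<j}\xi_i^2\Bigm|\G_j\Bigr]=\hat\sigma^2(B_j),
\end{equation}
the sample variance on $B_j$, which has the law of $\hat\sigma_{2^j}^2$. Taking expectations,
\begin{equation}\label{hsmall}
\sum_{j<J}\E H_j^2=v_{2^J}\sim J,\qquad\text{and hence}\qquad\max_{j\le J+1}\E H_j^2=o(J).
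\end{equation}

{\bf Step 2: comparison with the sample means.} Let $\Lambda=(-2^{j+1},2^{j+1}]$. Let $R_j$ be the maximum of $|\bar X_I-\bar X_{I'}|$ over intervals $I,I'\subset\Lambda$ with at least $2^j$ points. For $2^j\le m<2^{j+1}$ and $j\le J$,
\begin{equation}\label{transfer}
|\bar X_m\circ T^K-(M_j-M_0)|\le R_j\circ T^K .
\end{equation}
As $K$ is independent of $X$, composition with $T^K$ preserves the joint laws of functions of $X$. We claim that
\begin{equation}\label{osc}
P(R_j>x)\le\frac C{x^2}\sum_{i=0}^{j+1}2^{(i-j)/3}\,\E\bigl[H_i^2;\,|H_i|>x/40\bigr].
\end{equation}

For $0\le l\le j+1$, cut $\Lambda$ into $2^l$ equal blocks. The Haar coefficient of a block is half the difference between the means of $X$ on its two halves; it has the law of $H_{j+1-l}$. Let $H_l^*$ be the largest modulus of these $2^l$ coefficients. Expand $X$ on $\Lambda$ in the Haar functions with values $\pm1$. At level $l$, at most two of them have a nonzero sum over $I$, and each sum is at most $2^{j+1-l}$ in modulus. Therefore $R_j\le8\sum_l2^{-l}H_l^*$. Since $8\sum_{l\ge0}2^{-l/3}<40$, the event $R_j>x$ forces $H_l^*>2^{2l/3}x/40$ for some $l$. A union bound and Chebyshev's inequality give \eqref{osc}.

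From \eqref{hsmall} and \eqref{osc},
\begin{equation}\label{oscone}
\max_{j\le J}P(R_j>\epsilon\sqrt J)\to0\qquad\text{for every }\epsilon>0 .
\end{equation}

{\bf Step 3: (a) and (b) are equivalent and imply \eqref{LLN}.} By Theorem~\ref{rigid}, (b) implies (a). Under (a), the same theorem gives $P_n\to\N(0,1)$ in probability, where $P_n$ is the empirical distribution of $(X_k-c_n)/b_n$. The variance is lower semicontinuous under weak convergence, so $\E(1-\hat\sigma_n^2/b_n^2)^+\to0$. Since $\E\hat\sigma_n^2/b_n^2\to1$, this proves \eqref{LLN}. Weak convergence with bounded variances implies convergence of the means. Hence $(\bar X_n-c_n)/b_n\pto0$, and (b) follows.

{\bf Step 4: (b) implies (c).} Put $\varphi_j=\E[e^{\ii\theta(M_0-M_j)/\sqrt J}\mid\G_j]$. If $j/J\to t$, then $\varphi_j\to e^{-t\theta^2/2}$ in $L^1$. This follows from (b) when $t>0$, and from $v_{2^j}/J\to0$ when $t=0$. For $j\le j'$ we have $\varphi_{j'}=\E[e^{\ii\theta(M_j-M_{j'})/\sqrt J}\varphi_j\mid\G_{j'}]$. If also $j'/J\to t'$, it follows that
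\[
\E\bigl[e^{\ii\theta(M_j-M_{j'})/\sqrt J}\bigm|\G_{j'}\bigr]\to e^{-(t'-t)\theta^2/2}\quad\text{in }L^1 .
\]
Now condition successively, starting from the finest scale. Whenever $j_l\le J$ and $j_l/J\to t_l$ for $l=1,\ldots,r$, we obtain the convergence of conditional laws
\begin{equation}\label{fdd}
\mathcal L\Bigl(\bigl((M_{j_l}-M_0)/\sqrt J\bigr)_{l\le r}\Bigm|X\Bigr)\to\mathcal L\bigl((W(t_l))_{l\le r}\bigr)\quad\text{in probability}.
\end{equation}

To prove tightness, let $\Psi(x)=x^2/2-1+\cos x$. This function is even and convex, and $\inf_{|x|\ge\epsilon}\Psi(x)/x^2>0$ for every $\epsilon>0$. It also satisfies
\begin{equation}\label{super}
\tfrac12\bigl(\Psi(x+y)+\Psi(x-y)\bigr)-\Psi(x)=\tfrac12y^2-(1-\cos y)\cos x\ge\Psi(y).
\end{equation}
Fix $r$, and put $j_l=[lJ/r]$ and $\Delta_l=(M_{j_{l-1}}-M_{j_l})/\sqrt J$. By \eqref{hsmall} and \eqref{fdd},
\begin{equation}\label{psi}
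\sum_{l=1}^r\E\Psi(\Delta_l)\to r\Bigl(\frac1{2r}-1+e^{-1/(2r)}\Bigr)\le\frac1{8r}.
\end{equation}
Doob's inequality gives
\[
\limsup_{J\to\infty}P\Bigl(\max_{l\le r}\ \max_{j_{l-1}\le j\le j_l}|M_j-M_{j_l}|>\epsilon\sqrt J\Bigr)\le\frac1{8r\Psi(\epsilon)} .
\]
Together with \eqref{fdd}, this shows that $t\mapsto(M_{[t\log_2n]}-M_0)/b_n$ converges to $W$ in $D[0,1]$ when $J=[\log_2n]$.

Next, \eqref{super} and the conditional symmetry of $\xi_j$ give $\E\Psi(\Delta_l)\ge\sum_{j_{l-1}\le j<j_l}\E\Psi(\xi_j/\sqrt J)$. As $r$ is arbitrary in \eqref{psi}, we get $\sum_{j<J}\E\Psi(H_j/\sqrt J)\to0$. Hence
\[
\frac1J\sum_{j<J}\E\bigl[H_j^2;\,|H_j|>\epsilon\sqrt J\bigr]\to0\qquad\text{for every }\epsilon>0 .
\]
Summing \eqref{osc} over $j\le J$ now yields $\max_{j\le J}R_j/\sqrt J\pto0$, and \eqref{transfer} gives (c).

{\bf Step 5: a criterion for (a).} Suppose that there are nonrandom partitions $0=j_0\le\cdots\le j_r=J$, with $r$ depending on $J$, such that $\Delta_l=(M_{j_{l-1}}-M_{j_l})/\sqrt J$ satisfies
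\begin{equation}\label{mcleish}
\max_l|\Delta_l|\pto0,\qquad\sum_l\Delta_l^2\pto1 .
\end{equation}
We show that (a) holds. Theorem~2.3 of \cite{McLeish} states that the row sums of a martingale difference array tend to $\N(0,1)$ if \eqref{mcleish} holds and $\E\max_l\Delta_l^2$ is bounded. Here $\E\max_l\Delta_l^2\le v_{2^J}/J$.

All these hypotheses remain true after conditioning on events $E_J\in\G_J$ whose probabilities are bounded away from zero, also along a subsequence. Take for $E_J$ the event that the real or the imaginary part of $\varphi_J-e^{-\theta^2/2}$ exceeds $\epsilon$, or is below $-\epsilon$. We conclude that $\varphi_J\pto e^{-\theta^2/2}$ for every $\theta$. This is (b) along $n=2^J$.

For general $n$, let $J=[\log_2n]$ and fix $p$. The sample consists of at most $2^{p+1}$ blocks of length $2^{J-p}$, and a remainder of at most $2^{-p}n$ points. On each block the centered empirical distribution, scaled by $b_n$, tends to $\N(0,1)$ in probability. By \eqref{hsmall}, every block mean equals $\bar X_{2^J}+o_P(b_n)$. As $p$ is arbitrary, statement (ii) of Theorem~\ref{rigid} holds with $c_n=\bar X_{2^J}$, and (a) follows.

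{\bf Step 6: (c) implies (a).} Fix $r$ and take $j_l=[lJ/r]$. By (c) with $n=2^J$, \eqref{transfer} and \eqref{oscone}, the $\Delta_l$ converge jointly to independent $\N(0,1/r)$ variables. If $r$ tends to infinity slowly enough with $J$, then \eqref{mcleish} holds. This completes Part A.

{\bf Step 7: the converse in Part B.} We verify \eqref{mcleish} for the partition $j_l=l$. Uniform integrability gives $\max_{j<J}|\xi_j|/\sqrt J\pto0$. It remains to show that $J^{-1}\sum_{j<J}\xi_j^2\pto1$.

By assumption and \eqref{V}, $\hat\sigma_{2^j}^2/j\to1$ in $L^1$. Fix $r$, and put $i_l=[lJ/r]$ and $S_l=J^{-1}\sum_{i_{l-1}\le j<i_l}\xi_j^2$. By \eqref{condvar},
\[
\E[S_l\mid\G_{i_l}]=J^{-1}\Bigl(\hat\sigma^2(B_{i_l})-\E[\hat\sigma^2(B_{i_{l-1}})\mid\G_{i_l}]\Bigr)\to\frac1r\quad\text{in }L^1 .
\]
Define $S_l'$ in the same way as $S_l$, with $\min(\xi_j^2,a)$ in place of $\xi_j^2$. Since $S_l'$ is $\G_{i_{l-1}}$-measurable, the variables $S_l'-\E[S_l'\mid\G_{i_l}]$ are orthogonal. For $J\ge r$ they are bounded by $2a/r$. Therefore
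\[
\limsup_{J\to\infty}\E\Bigl|\sum_{l=1}^rS_l-1\Bigr|\le\frac{2a}{\sqrt r}+2\sup_j\E(H_j^2-a)^+ .
\]
Let $r\to\infty$ and then $a\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{dft}}
\begin{proof}
We keep the scaling $\kappa\log2=1$ and the notation of the preceding proof.

{\bf Second moments.} By \eqref{S}, $F$ has no atom at zero. Let $\nu(d\lambda)=|1-e^{\ii\lambda}|^{-2}F(d\lambda)$. Again by \eqref{S}, the image of $\nu$ under $\lambda\mapsto n\lambda$ converges vaguely on $\mathbb R\setminus\{0\}$ to $\kappa\,d\omega/(2|\omega|)$. In particular $\nu(O_j)\to\kappa\log2$, so these masses are bounded. It follows that
\[
v_n=\int(1-\Fe_n)\,d\nu=\nu(|\lambda|>1/n)+O(1)\sim\kappa\log n ,
\]
which is \eqref{V}.

Let the real weights $w_k$ have sum zero and be supported on $\ell$ consecutive integers. Put $\hat w(\lambda)=\sum w_ke^{\ii k\lambda}$ and $\|\nabla w\|_1=\sum_{k\in\mathbb Z}|w_{k+1}-w_k|$. Then
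\begin{equation}\label{what}
|\hat w(\lambda)|\le C\min\bigl(\ell|\lambda|\,\|w\|_1,\ \|\nabla w\|_1/|\lambda|\bigr),
\end{equation}
and summing over the octaves gives
\begin{equation}\label{contrast}
\E\Bigl(\sum w_kX_k\Bigr)^2=\int|\hat w|^2d\nu\le C\ell\,\|w\|_1\|\nabla w\|_1 .
\end{equation}

Let $\phi$ have integral zero on $(0,1]$. Suppose it is either a trigonometric polynomial, or a step function that is constant on the intervals $(l2^{-p},(l+1)2^{-p}]$ for some $p$. In the second case restrict $n$ to the powers of two. For large $n$ the weights $w_k=\phi(k/n)/n$ have sum zero. Moreover $\hat w(\omega/n)\to\hat\phi(\omega)=\int_0^1\phi(x)e^{\ii\omega x}dx$ locally uniformly, with the bound $C\min(|\omega|,1/|\omega|)$. Since the Fourier transform of $-\log|x|$ is $\pi/|\omega|$ away from zero,
\begin{equation}\label{limvar}
\E X_n(\phi)^2\to\frac\kappa2\int_{\mathbb R}|\hat\phi(\omega)|^2\frac{d\omega}{|\omega|}=\kappa\,\mathcal E(\phi,\phi).
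\end{equation}
The Fej\'er means $\phi_s$ of such a step function converge to it in $L^1$. They are uniformly bounded and have uniformly bounded variation. By \eqref{contrast},
\begin{equation}\label{fejer}
\lim_{s\to\infty}\limsup_{n\to\infty}\E\bigl(X_n(\phi)-X_n(\phi_s)\bigr)^2=0 .
\end{equation}

{\bf Proof of 1.} We have $H_j=X_{2^{j+1}}(h)$, where $h=\mathbf 1_{(0,1/2]}-\mathbf 1_{(1/2,1]}$. Each $X_n(h_s)$ is a fixed linear function of $Z_n(s)$, so its square is uniformly integrable. By \eqref{fejer}, so is $(H_j^2)$. Now apply Theorem~\ref{equiv}.

{\bf Proof of 2.} By \eqref{G} and \eqref{limvar}, $\|Z_n(s)\|^2$ converges in law together with its mean, so it is uniformly integrable. Hence $(H_j^2)$ is uniformly integrable. By \eqref{G} and \eqref{fejer}, $X_n(\phi)\dto\N(0,\kappa\mathcal E(\phi,\phi))$ for all the step functions above.

Let $H_{j,l}=H_j\circ T^{l2^{j+1}}$, and fix $p$. For $0\le l<2^p$ we have $H_{j,l}=X_n(2^ph(2^p\,\cdot-l))$ with $n=2^{j+1+p}$. As $j\to\infty$, these $2^p$ variables therefore converge jointly to the first terms of a centered stationary Gaussian sequence $(\zeta_l)$ with
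\[
\E\zeta_0\zeta_l=-\kappa\int_{[0,1]^2}h(x)h(y)\log|l+x-y|\,dx\,dy .
\]
This covariance tends to zero as $l\to\infty$, because $\int h=0$. Also $\E\zeta_0^2=\lim_j\E H_j^2=1$ by \eqref{hsmall}. Consequently
\[
\epsilon_p:=\lim_{j\to\infty}\E\Bigl|2^{-p}\sum_{l<2^p}H_{j,l}^2-1\Bigr|=\E\Bigl|2^{-p}\sum_{l<2^p}\zeta_l^2-1\Bigr|\to0\qquad\text{as }p\to\infty .
\]
By \eqref{condvar},
\[
\hat\sigma_{2^J}^2=\sum_{j<J}\ \frac1{2^{J-j-1}}\sum_{0\le l<2^{J-j-1}}H_{j,l}^2 .
\]
For $j<J-p$, the inner average splits into identically distributed groups of $2^p$ consecutive terms. The remaining $p$ scales have total expectation $O(p)$. Thus $\limsup_J\E|\hat\sigma_{2^J}^2/J-1|\le\epsilon_p$ for every $p$, and Part B of Theorem~\ref{equiv} applies.

{\bf Proof of 3, first limit.} Write $Z_n=Z_n(s)$. Take $J=[\log_2(n/\log n)]$ and $K=K_{2^J}$. By \eqref{contrast},
\[
\E\|Z_n\circ T^K-Z_n\|^2\le C2^J/n\to0 .
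\]
For $t<1$ and large $n$ we have $[t\log_2n]\le J$. By \eqref{transfer} and \eqref{oscone},
\[
W_n(t)\circ T^K=(M_{[t\log_2n]}-M_0)/b_n+o_P(1).
\]
Since $Z_n$ is a function of $X$, \eqref{fdd} gives the joint convergence of $Z_n$ and the values of $W_n$ at finitely many times $t<1$, with independent limits. Together with (c), this proves $(Z_n,W_n)\dto(Z,W)$.

{\bf Proof of 3, second limit.} Fix $\theta\in\mathbb R$ and $a\in\mathbb R^{2s}$. Given $N$, put
\[
m=[\sqrt N],\qquad\tau=\theta/b_N,\qquad G=e^{\ii a'Z_N},\qquad D_{n,m}=\bar X_m-\bar X_{(n-m,n]} .
\]
With $U$ as in \eqref{U}, let $V=m^{-1}\sum_{k=0}^{m-1}U^{-k}$ and $g=\overline G\,e^{\ii\tau\bar X_m}$. By (b) and stationarity, in $L^2$ and uniformly in $n$,
\[
VU^n1=e^{-\theta^2/4}e^{\ii\tau\bar X_{(n-m,n]}}+o(1),\qquad A_N1=e^{-\theta^2/2}e^{\ii\tau\bar X_N}+o(1).
\]
The first relation gives $\E[Ge^{-\ii\tau D_{n,m}}]=e^{\theta^2/4}\langle U^n1,V^*g\rangle+o(1)$.

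Property (a) and Proposition~\ref{laws} allow us to use \eqref{weakmix}. It shows that the numbers $\langle U^n1,V^*g\rangle$, $n\le N$, have mean absolute deviation $o(1)$ from their average $\langle VA_N1,g\rangle$. Since $\|VA_N-A_N\|\le2m/N$, the first limit in statement 3 gives
\[
\langle VA_N1,g\rangle=e^{-\theta^2/2}\,\E\bigl[Ge^{\ii\tau(\bar X_N-\bar X_m)}\bigr]+o(1)\to e^{-3\theta^2/4}\,\E e^{\ii a'Z}.
\]
With $\gamma=e^{-\theta^2/2}\E e^{\ii a'Z}$, we have proved
\begin{equation}\label{frozen}
\frac1N\sum_{n=1}^N\bigl|\E e^{\ii a'Z_N-\ii\theta D_{n,m}/b_N}-\gamma\bigr|\to0 .
\end{equation}

Let $0<\eta<1/2$ and $(1-\eta)N<n\le N$. By \eqref{contrast}, $\E\|Z_n-Z_N\|^2\le C\eta$ and $\E(D_n-D_{n,m})^2\le C$; for the second bound, treat the two ends of the sample separately. The weights of $D_{n,m}$ satisfy $|\hat w|\le2\min(N|\lambda|,1)$, so $\E D_{n,m}^2\le Cb_N^2$. Also $b_n/b_N\to1$ uniformly in this range. Put $e_n=|\E e^{\ii a'Z_n-\ii\theta D_n/b_n}-\gamma|$. Then \eqref{frozen} gives
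\[
\limsup_{N\to\infty}\frac1{\eta N}\sum_{(1-\eta)N<n\le N}e_n\le C\sqrt\eta .
\]
Cutting $\{1,\ldots,N\}$ into ranges of this form, and letting $\eta\to0$, we get $N^{-1}\sum_{n\le N}e_n\to0$. This is \eqref{cesaro}, and the proof is complete.
\end{proof}

\subsection{Proof of Proposition \ref{frac}}
\begin{proof}
Let $F_u$ be the spectral measure of $u$. By \cite{DU}, for a centered weakly stationary sequence,
\begin{equation}\label{tauber}
\E(u_1+\cdots+u_n)^2\sim\sigma^2n\quad\Longleftrightarrow\quad F_u([-x,x])\sim\sigma^2x/\pi\ \text{ as }x\downarrow0 .
\end{equation}
Since $F(d\lambda)=|1-e^{\ii\lambda}|F_u(d\lambda)$, this gives \eqref{S} with $\kappa=\sigma^2/\pi$. Let $F_n$ be the image of $nF_u$ under $\lambda\mapsto n\lambda$. Then $F_n\to\sigma^2d\omega/(2\pi)$ vaguely, and $F_n([-x,x])\le Cx$ for all $x>0$.

Let $\phi$ be a real trigonometric polynomial without constant term, and put $w_k=\phi(k/n)/n$ for $1\le k\le n$. Let $g$ be a finite real linear combination of indicators of bounded intervals $(a,b]$, and put $u_n(g)=n^{-1/2}\sum_tg(t/n)u_t$. By assumption and stationarity, $u_n(g)\dto\N(0,\sigma^2\|g\|_2^2)$. For large $n$, the spectral representation of $u$ gives
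\[
\E\bigl(X_n(\phi)-u_n(g)\bigr)^2=\int\Bigl|\frac{\hat w(\omega/n)}{\{n(1-e^{-\ii\omega/n})\}^{1/2}}-\frac1n\sum_tg(t/n)e^{\ii t\omega/n}\Bigr|^2F_n(d\omega).
\]
By \eqref{what} and summation by parts, the integrand is at most $C/(1+\omega^2)$ for $|\omega|\le\pi n$. It converges locally uniformly to $|\hat g_\phi-\hat g|^2$, where $g_\phi$ is the real function in $L^2(\mathbb R)$ with Fourier transform $\hat\phi(\omega)(\ii\omega)^{-1/2}$. The integral therefore tends to $\sigma^2\|g_\phi-g\|_2^2$.

Letting $g\to g_\phi$ in $L^2$, we get $X_n(\phi)\dto\N(0,\sigma^2\|g_\phi\|_2^2)$. By Plancherel's identity and \eqref{limvar}, this variance equals $\kappa\mathcal E(\phi,\phi)$. The Cram\'er--Wold device gives \eqref{G}.
\end{proof}

\subsection{Proof of Proposition \ref{level}}
\begin{proof}
Statement 1 follows from Theorem~\ref{dft} and Slutsky's lemma, because $2(W(1)-W(1/2))^2$ has the $\chi^2(1)$ law. For statement 2, the ergodic theorem gives $\bar X_{[\sqrt n]}-\bar X_n\to0$ and $\hat\sigma_n^2\to\mathrm{Var}(X_1)>0$. Moreover, for $n>s$,
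\[
\E\|Z_n(s)\|^2\le C\int\min\bigl(1,(n\lambda)^{-2}\bigr)F_X(d\lambda)\le CF_X([-n^{-1/2},n^{-1/2}])+\frac Cn ,
\]
and the right side is $o(1/\log n)$.
\end{proof}

\subsection{Proof of Proposition \ref{except}}
\begin{proof}
The $p$th band contributes at most $2/\ell_p$ to $|\int_0^xq|$, and it contributes only if $n_p^{-4/5}\le x$. Hence $\int_0^xq=O(x^{5/4})$. By \eqref{tauber}, $\E[(u_1+\cdots+u_n)^2\mid\varepsilon]\sim n$. As $u$ is conditionally Gaussian, the assumptions of Proposition~\ref{frac} hold with $\sigma=1$, both given $\varepsilon$ and unconditionally. So \eqref{G} and \eqref{LLN} hold given $\varepsilon$, with $\kappa=1/\pi$.

Take $n=n_p$ and $m=\sqrt n$. The weights of $D_n$ satisfy $|\hat w(\lambda)|^2=2(1-\cos\ell_p\lambda)\Fe_m(\lambda)$. Only the $p$th band meets $[1/n,1/m]$, and it is contained in that interval. Therefore
\[
\E[D_n^2\mid\varepsilon]=\frac2\pi\int_{1/n}^{1/m}(1-\cos\ell_p\lambda)(1+\varepsilon q(\lambda))\frac{d\lambda}\lambda+O(1)=\Bigl(1-\frac\varepsilon5\Bigr)\frac{\log n}\pi+O(1).
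\]
The conditional covariances of $D_n$ with the coordinates of $Z_n(s)$ are bounded. This follows from $|\hat w|\le2$ and from \eqref{what} applied to the weights of $Z_n(s)$. Given $\varepsilon$, these variables are jointly Gaussian, and the stated limit follows. Its variance exceeds that of $Q(s)$ by $3/25$.
\end{proof}

\subsection{Proof of Proposition \ref{spikes}}
\begin{proof}
The processes $V^{(j)}$ are independent, centered and stationary, and
\[
\E\bigl(V_n^{(j)}-V_0^{(j)}\bigr)^2=2\min(1,n2^{-j}).
\]
The series defining $X$ therefore converges in $L^2$, and $\E X_n^2\sim2\log_2n$. This gives \eqref{V}.

Let $J=[\log_2n]$ and $J'=[J-\sqrt J]$. The sum of the components with $j>J'$ has expected sample variance $O(\sqrt J)$. The sum $V_t=\sum_{j\le J'}V_t^{(j)}$ has variance $J'$ and fourth moment $O(J^2)$. Also, $V_t$ and $V_{t'}$ are independent when $|t-t'|\ge2^{J'}$, and $2^{J'}=o(n)$. By Chebyshev's inequality, the sample variance of $V$ is $J(1+o_P(1))$. The sample standard deviation is a seminorm, so $\hat\sigma_n^2/J\pto1$. With \eqref{V}, this gives \eqref{LLN}.

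Finally, the components with $j>J$ contribute $O(1)$ to $\E X_n^2$. Hence
\[
\E e^{\ii\theta X_n/\sqrt J}=\prod_{j=1}^J\Bigl(1-\frac{1-\cos(\theta\sqrt{j/J})}j\Bigr)^2+o(1)\to\exp\Bigl(-2\int_0^1\bigl(1-\cos(\theta\sqrt x)\bigr)\frac{dx}x\Bigr).
\]
The limit law is infinitely divisible with a nonzero L\'evy measure, so it is not Gaussian.
\end{proof}

\end{document}
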